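# THE EXACT ACCURACY LIMIT FOR A SYSTEM OF VARIATIONAL INCLUSIONS BEYOND THE NONEXPANSIVE RANGE IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, consider the general system of variational inclusions (GSVI) with two everywhere defined inverse-strongly monotone mappings, two maximal monotone operators and arbitrary positive parameters. Suppose that a solution lies within a known distance $R$ of the initial point. We determine the exact limit of the residuals that can be reached with a dimension-free number of evaluations. For the residual of the first inclusion, the second being solved exactly, the limit is $2\eta R$, where $\eta$ is an explicit function of the parameters. Below it, every randomized method needs a number of evaluations exponential in the dimension. If variational inclusion and fixed point constraints must also be met to arbitrary accuracy, the limit for the fixed point residual is of order $\sqrt\eta\,R$ on bounded parameter sets. Both results are derived from a formula for the accuracy limit of explicit equations built from finitely many independent nonexpansive mappings and scalar linear combinations.

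**Keywords.** General system of variational inclusions; Fixed point constraint; Oracle complexity; Lower bound; Nonexpansive mapping; Hilbert space.

## 1. Introduction

Let $H$ be a real Hilbert space. For $i=1,2$, let $A_i:H\to H$ be $\sigma_i$-inverse-strongly monotone, let $B_i$ be maximal monotone, and let $\zeta_i>0$. The GSVI asks for $(x^*,y^*)$ with

$$
\begin{cases}0\in\zeta_1(A_1y^*+B_1x^*)+x^*-y^*,\\ 0\in\zeta_2(A_2x^*+B_2y^*)+y^*-x^*.\end{cases}\tag{1.1}
$$

The first components of its solutions are the fixed points of

$$
G=J^{B_1}_{\zeta_1}(I-\zeta_1A_1)J^{B_2}_{\zeta_2}(I-\zeta_2A_2),\qquad J^B_\zeta=(I+\zeta B)^{-1}.
$$

Put $t_i=\zeta_i/(2\sigma_i)$. Ceng, Wang and Yao [2] studied (1.1) for normal cone operators and $t_1,t_2<1$. Recently, Ceng, Naraghirad, Wen and Yao [1] solved it in uniformly convex, $q$-uniformly smooth Banach spaces, subject to a variational inclusion (VI) and a common fixed point problem (CFPP) for pseudocontractions. In Hilbert spaces their condition (C3) is again $t_1,t_2<1$, which makes $G$ nonexpansive. This condition restricts the problem itself, since changing $\zeta_i$ changes the solutions. It is therefore natural to ask what any method can achieve without it.

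Bartz, Dao and Phan [3] and Giselsson and Moursi [4] gave conditions under which a composition with an expansive factor can still be treated by relaxed iteration. For general Lipschitz mappings, finding approximate fixed points takes exponentially many evaluations; see Hirsch, Papadimitriou and Vavasis [5] and, for the Euclidean norm, Attias et al. [6]. Between these regimes lie Goebel's minimal displacement estimate [7] and the methods of Diakonikolas [8] for mildly expansive self-mappings of bounded sets. Lower bounds for the latter setting are reviewed in [9]. These results do not determine the accuracy that can be reached for a composite problem such as (1.1).

In this paper we determine that accuracy. Put $f_i(s)=1+(t_i-1)s$ and

$$
\eta=\max_{0\le s\le2}f_1(s)f_2(s)-1.
$$

With $\delta=t_1+t_2-2$ and $\varpi=(t_1-1)(1-t_2)$, we have $f_1f_2-1=\delta s-\varpi s^2$, so

$$
\eta=\begin{cases}0,&\delta\le0,\\ \delta^2/(4\varpi),&0<\delta<4\varpi,\\ (2t_1-1)(2t_2-1)-1,&\text{otherwise.}\end{cases}\tag{1.2}
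$$

Suppose that $\|x_0-x^*\|\le R$. When the second inclusion is solved exactly, the accuracy limit for the first is $2\eta R$ (Theorem 4.2). In particular, every value of $\|x-Gx\|$ above $2\eta R$ can be guaranteed. When the constraints of [1] must also be met to arbitrary accuracy, the limit for $\|x-Gx\|$ is at least $\sqrt\eta\,R$, and Theorem 4.3 gives its exact value as a finite-dimensional maximum. For example, if $\zeta_1=3\sigma_1$ and $\zeta_2=1.2\sigma_2$, the first limit is $0.025R$ and the second exceeds $0.11R$.

Our main result, Theorem 3.5, gives the limit for a general class of equations. All results are worst-case statements in Hilbert spaces, and the operators vary independently over their classes.

## 2. Preliminaries

A method accesses the unknown mappings only through adaptively chosen evaluations. We call an accuracy *attainable* if a deterministic method reaches it with a number of evaluations bounded independently of $H$ and of the mappings. We call it *exponentially hard* if there is $c>0$ such that, for all large $d$, every randomized method that reaches it with probability at least $1/2$ on each instance in $\mathbf R^d$ needs at least $\exp(cd)$ evaluations in the worst case.

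Real matrices act on tuples of vectors of $H$, and tuples carry the Hilbert sum norm. For a subspace $V\subset\mathbf R^n$, write $V_H=V\otimes H\subset H^n$. A quadratic form on $V$ extends to $V_H$ on replacing products by inner products. Inequalities between forms persist, as one sees by expanding in an orthonormal basis.

**Lemma 2.1.** *The following facts hold.*

(i) *(see [14]) A mapping $A$ is $\sigma$-inverse-strongly monotone if and only if $I-2\sigma A$ is nonexpansive. The mappings $2J^B_\zeta-I$, with $B$ maximal monotone, are exactly the nonexpansive self-mappings of $H$. Adding a continuous monotone mapping on $H$ preserves maximal monotonicity.*

(ii) *(Kirszbraun [15]) A nonexpansive mapping from a subset of $\mathbf R^d$ into $\mathbf R^d$ has a nonexpansive extension to $\mathbf R^d$.*

(iii) *(see [16]) If $\omega$ is uniform on the unit sphere of $\mathbf R^l$, $\|v\|\le1$ and $s>0$, then $\Pr[\langle v,\omega\rangle>s]\le\exp(-ls^2/2)$.*

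(iv) *(Sion [17]) Let $X,Y$ be nonempty convex subsets of Euclidean spaces, with $X$ compact. If $f(x,y)$ is continuous, concave in $x$ and convex in $y$, then $\inf_Y\max_Xf=\max_X\inf_Yf$.*

The next lemma is the familiar lossless S-procedure; compare [10].

**Lemma 2.2.** *Let $g_0,\dots,g_m$ be quadratic forms on $V$. Suppose that $g_0(v)<0$ for every nonzero $v\in V_{\ell_2}$ with $g_1(v),\dots,g_m(v)\ge0$. Then $g_0+\sum_{i\ge1}s_ig_i$ is negative definite for some $s_i\ge0$.*

*Proof.* The values of $(g_0,\dots,g_m)$ on the unit sphere of $V_{\ell_2}$ form a linear image of the positive semidefinite operators on $V$ of trace one. This compact convex set misses $\mathbf R_+^{m+1}$. Strict separation gives $s_0,\dots,s_m\ge0$ such that $\sum_{i\ge0}s_ig_i$ is negative definite. Increase $s_0$ slightly and divide by it. □

For $w=(p,q)=(p_1,\dots,p_m,q_1,\dots,q_m)$ and $\lambda\in\mathbf R^m$, put

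$$
Q_i(w)=\|p_i\|^2-\|q_i\|^2,\qquad Q=(Q_1,\dots,Q_m),\qquad Q_\lambda=\sum_i\lambda_iQ_i.
$$

We write $Q_\lambda(\cdot,\cdot)$ for the associated symmetric bilinear form.

**Definition 2.3.** A *scheme* is a triple $(D,E,F)$ of real matrices with $2m$ columns satisfying the following conditions, where $U=\ker E\cap\ker F$.

- (S1) For some $1\le k\le m$, the entries of $Fw$ have the form $p_i-\sum_{j<i}(a_{ij}p_j+b_{ij}q_j)$, for $k<i\le m$.
- (S2) If $\chi\in U_{\ell_2}$, $Q(\chi)\ge0$ and $D\chi=0$, then $\chi=0$.

An *instance* is a tuple $N=(N_1,\dots,N_m)$ of nonexpansive self-mappings of $H$. Write $Np=(N_1p_1,\dots,N_mp_m)$. By (S1), each $z=(p_1,\dots,p_k)$ extends uniquely to a tuple $w(z)=(p,Np)$ with $Fw(z)=0$. The *residual* is

$$
\Phi_N(z)=Ew(z).
$$

The instance is *$M$-admissible* if some $w^*=w(z^*)$ satisfies $Ew^*=0$, $\|Dw^*\|\le1$ and $\|w^*\|\le M$.

Thus $F$ describes how the mappings are composed, $E$ gives the equation, and $D$ selects the variables in which the initial distance is measured. Condition (S2) is automatic when $Dw=(p_1,\dots,p_k)$. The mapping $\Phi_N$ is Lipschitz, with a constant depending only on the scheme.

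Define

$$
\begin{aligned}
\mathcal P&=\{Q(\chi):\chi\in U_{\ell_2},\ \|D\chi\|\le1\}\cap\mathbf R^m_+,\\
\mathcal P'&=\{-Q(E^{\mathsf T}a+F^{\mathsf T}b):\|a\|\le1\}\cap\mathbf R^m_+,
\end{aligned}
$$

where $a,b$ are tuples of vectors of $\ell_2$ and $b$ is unrestricted.

**Lemma 2.4.** *The sets $\mathcal P,\mathcal P'$ are compact and convex and contain $0$. Moreover, there is $M_0>0$ such that $\|\chi\|\le M_0\|D\chi\|$ whenever $\chi\in U_{\ell_2}$ and $Q(\chi)\ge0$, and $\|b\|\le M_0\|a\|$ whenever $Q(E^{\mathsf T}a+F^{\mathsf T}b)\le0$.*

*Proof.* Convexity follows by taking orthogonal sums such as $\sqrt\alpha\,\chi\oplus\sqrt{1-\alpha}\,\chi'$. Only Gram matrices matter, so all vectors may be placed in one finite-dimensional space.

If $b\ne0$ and $i$ is the largest index with $b_i\ne0$, then (S1) gives $Q_i(F^{\mathsf T}b)=\|b_i\|^2>0$. This observation, (S2) and compactness of the unit sphere give the two estimates. They imply compactness of $\mathcal P$ and $\mathcal P'$. □

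## 3. Main Results

Throughout this section, fix a scheme and put

$$
\boxed{\ \varkappa=\max_{h\in\mathcal P,\ h'\in\mathcal P'}\ \sum_{i=1}^m\sqrt{h_ih_i'}\ }\tag{3.1}
$$

In terms of Gram matrices, this is the value of a finite semidefinite program. We first obtain the parameters of our method.

**Lemma 3.1.** *Let $\varepsilon_0>\varkappa$. There are weights $\mu_i\ge\nu_i>0$ and an $m\times m$ matrix $K$, which is a strict contraction for the norm $\|q\|_\nu=(\sum\nu_i\|q_i\|^2)^{1/2}$, such that*

$$
Q_\mu(\chi)\le\varepsilon_0^2\|D\chi\|^2\quad\text{for all }\chi\in U,\tag{3.2}
$$

$$
F\xi=0\quad\text{and}\quad\|E\xi\|^2\le-Q_\nu(\xi)\quad\text{for all }\xi=(Kq,q).\tag{3.3}
$$

*Proof.* Apply Lemma 2.1 (iv) to $\frac12\sum_i(\lambda_ih_i+h_i'/\lambda_i)$, with $(h,h')\in\mathcal P\times\mathcal P'$ and $\lambda\in(0,\infty)^m$. We obtain $\lambda$ and positive numbers $s,s'$ such that

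$$
\max_{\mathcal P}\sum\lambda_ih_i<s,\qquad\max_{\mathcal P'}\sum h_i'/\lambda_i<s',\qquad s+s'<2\varepsilon_0.
$$

Replace $\lambda$ by $s'\lambda$. The two maxima are then smaller than $\varepsilon_0^2$ and $1$, respectively.

By Lemma 2.4, Lemma 2.2 applies on $U$ with $g_0=Q_\lambda-\varepsilon_0^2\|D\cdot\|^2$ and $g_i=Q_i$. This gives $\mu\ge\lambda$ satisfying (3.2). It also applies to pairs $(a,b)$, with $\phi=E^{\mathsf T}a+F^{\mathsf T}b$, $g_0=-Q_{1/\lambda}(\phi)-\|a\|^2$ and $g_i=-Q_i(\phi)$. This gives $0<\nu\le\lambda$ such that

$$
Q_{1/\nu}(E^{\mathsf T}a+F^{\mathsf T}b)+\|a\|^2>0\quad\text{for }(a,b)\ne0.\tag{3.4}
$$

Consider the nondegenerate form $Q_\nu(w)+\|r\|^2$ on pairs of real vectors $(w,r)$, where $r$ has as many entries as $a$. Its negative index is $m$. Put $\Lambda=\operatorname{diag}(\nu,-\nu)$. By (3.4), the form is positive definite on the subspace of pairs

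$$
\big(\Lambda^{-1}(E^{\mathsf T}a+F^{\mathsf T}b),-a\big).
$$

The orthogonal complement of this subspace with respect to the form is $\{(w,Ew):Fw=0\}$, which therefore has negative index $m$.

Hence $Q_\nu+\|E\cdot\|^2$ is negative definite on an $m$-dimensional subspace of $\ker F$. This subspace contains no nonzero vector $(p,0)$, so it is a graph $\{(Kq,q)\}$. This proves (3.3), and $Q_\nu(Kq,q)<0$ for $q\ne0$ shows that $K$ is a strict contraction. □

Given $\varepsilon>\varkappa$ and $M>0$, fix $\varkappa<\varepsilon_0<\varepsilon_1<\varepsilon$ and take $\mu,\nu,K$ from Lemma 3.1. Choose $\beta>0$ so small that

$$
\rho^2:=1+\beta M^2,\qquad\Delta:=\tfrac12(\varepsilon_1^2-\varepsilon_0^2\rho^2)>0.
$$

Equip $U_H$ with the Hilbert norm $|u|^2=\|Du\|^2+\beta\|u\|^2$, whose inner product we denote by $[\cdot,\cdot]$.

**Algorithm 3.2.** *Projection method for a scheme.*

**Initial Step:** Fix a large integer $j_0$ and put $u=0$.

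**Iteration Steps:** Given $u=(\hat p,\hat q)\in U_H$, proceed as follows.

*Step 1.* Calculate $\xi'=(0,N\hat p-\hat q)$.

*Step 2.* Starting from $p^0=\hat p$, calculate $p^{j+1}=\hat p+K(Np^j-\hat q)$ for $0\le j<j_0$. Put $\xi=(p^{j_0},Np^{j_0})-u$.

*Step 3.* If $-Q_\nu(\xi)\le\varepsilon_1^2$, stop and return the first $k$ entries of $p^{j_0}$.

*Step 4.* Otherwise, define $g\in U_H$ by

$$
[g,v]=Q_\nu(\xi,v)+Q_{\mu-\nu}(\xi',v)\quad\forall v\in U_H.
$$

Replace $u$ by $u-\Delta g/|g|^2$ and go to Step 1.

For the lower bound, we hide a solution behind an instance that has no small residuals. A *decoy* for $h\in\mathcal P$ is an instance $N^0$ on a finite-dimensional space $H_0$ such that

$$
\|N_i^0p\|^2\le\|p\|^2+h_i\quad\forall p\in H_0,\ i=1,\dots,m.\tag{3.5}
$$

**Lemma 3.3.** *Some $h\in\mathcal P$ has a decoy with $\|\Phi_{N^0}(z)\|\ge\varkappa$ for every $z\in H_0^k$.*

*Proof.* Let $h,h'$ attain (3.1). Represent $h'$ by tuples $a,b$ in a finite-dimensional space $H_0$, and write

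$$
E^{\mathsf T}a+F^{\mathsf T}b=(\phi_1,\dots,\phi_m,\psi_1,\dots,\psi_m).
$$

Then $\|\psi_i\|^2=\|\phi_i\|^2+h_i'$. Put

$$
N_i^0p=\frac{\sqrt{h_ih_i'}-\langle\phi_i,p\rangle}{\|\psi_i\|^2}\,\psi_i,
$$

with $N_i^0=0$ if $\psi_i=0$. These mappings are nonexpansive, and the Cauchy–Schwarz inequality gives (3.5). For $w=w(z)$, we have $Fw=0$, so

$$
\|Ew\|\ge\langle a,Ew\rangle=\sum_i\big(\langle\phi_i,p_i\rangle+\langle\psi_i,N_i^0p_i\rangle\big)=\sum_i\sqrt{h_ih_i'}=\varkappa.\qquad\square
$$

**Lemma 3.4.** *Let $N^0$ be a decoy for $h\in\mathcal P$, and let $0<\vartheta<1$. There is $c>0$ with the following property for all large $d$. Write $\mathbf R^d=H_0\oplus H_1$, with orthogonal projections $P_0,P_1$. For every randomized method using at most $n$ evaluations, there is an $M_0$-admissible instance $N$, with $w^*\in H_1^{2m}$, on which the output $z$ satisfies*

$$
P_0\Phi_N(z)=\vartheta\,\Phi_{N^0}(P_0z/\vartheta)\tag{3.6}
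$$

*with probability at least $1-(n+m)\exp(-cd)$.*

*Proof.* Write $h=Q(\chi)$, where $\chi=(p^*,q^*)\in U_X$, $X=\mathbf R^{2m}$ and $\|D\chi\|\le1$. Embed $X\otimes\mathbf R^l$ isometrically in $H_1$, with $l=\lfloor\dim H_1/(2m)\rfloor$. We construct a reference instance $\bar N$ and, for each unit vector $\omega\in\mathbf R^l$, an instance $N^\omega$ with solution $\chi\otimes\omega$. For every $i$, set

$$
P_0\bar N_ip=\vartheta N_i^0(P_0p/\vartheta).
$$

**Case 1.** Suppose that $h_i=0$. Choose an orthogonal map $O_i$ of $X$ with $O_ip_i^*=q_i^*$. Let $P_1\bar N_i$ be the linear map that equals $O_i\otimes I$ on $X\otimes\mathbf R^l$ and vanishes on its orthogonal complement. By (3.5), $N_i^00=0$, so $\bar N_i(p_i^*\otimes\omega)=q_i^*\otimes\omega$. Put $N_i^\omega=\bar N_i$.

**Case 2.** Suppose that $h_i>0$. Put $P_1\bar N_i=0$ and $s_i=\sqrt{(1-\vartheta^2)h_i}$. By (3.5),

$$
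\|p-p_i^*\otimes\omega\|^2-\|\bar N_ip-q_i^*\otimes\omega\|^2\ge\|P_1p\|^2-2\langle P_1p,p_i^*\otimes\omega\rangle+s_i^2.
$$

The right side is nonnegative on

$$
Z_i^\omega=\{p:\langle P_1p,p_i^*\otimes\omega\rangle\le s_i\|P_1p\|\}.
$$

By Lemma 2.1 (ii), there is a nonexpansive $N_i^\omega$ that agrees with $\bar N_i$ on $Z_i^\omega$ and sends $p_i^*\otimes\omega$ to $q_i^*\otimes\omega$. Since $\|p_i^*\|\le M_0$, Lemma 2.1 (iii) gives, for fixed $p$ and uniform $\omega$,

$$
\Pr[p\notin Z_i^\omega]\le\exp\big(-ls_i^2/(2M_0^2)\big)\le\exp(-cd),
$$

for a suitable $c>0$ and all large $d$.

Each $N^\omega$ is $M_0$-admissible. Run the method on $\bar N$, stopping it after $n$ evaluations if necessary, and append the $m$ evaluations that compute $w(z)$. All queried points are independent of $\omega$. By a union bound and averaging, there is a fixed $\omega$ for which, with the stated probability, every query in Case 2 lies in its set $Z_i^\omega$. On this event the runs on $\bar N$ and $N^\omega$ coincide. Identity (3.6) holds for $\bar N$ by construction, and hence for $N^\omega$ on this event. □

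**Theorem 3.5.** *Fix a scheme, and consider finding $z$ with $\|\Phi_N(z)\|\le\varepsilon$ for $M$-admissible instances.*

(i) *If $\varepsilon>\varkappa$, this accuracy is attainable for every $M>0$. Algorithm 3.2 reaches it with a number of evaluations depending only on the scheme, $\varepsilon$ and $M$.*

(ii) *If $0\le\varepsilon<\varkappa$ and $M\ge M_0$, this accuracy is exponentially hard.*

*Proof.* Part (ii) follows from Lemmas 3.3 and 3.4 with $\vartheta\varkappa>\varepsilon$.

For (i), let $C$ denote constants depending only on the scheme and the parameters chosen before Algorithm 3.2. In particular, they do not depend on $j_0$. Put $\chi=w^*-u\in U_H$. Initially $|\chi|\le\rho$. Suppose that this holds at the start of an iteration. Then

$$
\|\xi'\|\le2\|\chi\|\le2\rho/\sqrt\beta.
$$

The mapping iterated in Step 2 is a contraction for $\|\cdot\|_\nu$, with a factor $\alpha\in(0,1)$ depending only on $K$ and $\nu$. Let $\bar p$ be its fixed point and put $\bar\xi=(\bar p,N\bar p)-u$. The first displacement of the iteration is at most $C\|\xi'\|$, so

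$$
\|\xi\|\le C,\qquad\|\xi-\bar\xi\|\le C\alpha^{j_0}.\tag{3.7}
$$

Suppose that the algorithm passes to Step 4. Then $|g|\le C$. The tuples $u+\xi$, $u+\xi'$ and $u+\chi$ lie on the graph of $N$. Nonexpansiveness gives $Q(\xi-\chi)\ge0$ and $Q(\xi'-\chi)\ge0$. Also $Q(\xi')\le0$. Using $\mu\ge\nu$ and (3.2), we obtain

$$
\begin{aligned}
0&\le Q_\nu(\xi-\chi)+Q_{\mu-\nu}(\xi'-\chi)\\
&=Q_\nu(\xi)+Q_{\mu-\nu}(\xi')+Q_\mu(\chi)-2[g,\chi]\\
&\le-\varepsilon_1^2+\varepsilon_0^2\rho^2-2[g,\chi].
\end{aligned}
$$

Thus $[g,\chi]\le-\Delta$. In particular $g\ne0$, and the new error satisfies

$$
\Big|\chi+\frac{\Delta}{|g|^2}g\Big|^2\le|\chi|^2-\frac{\Delta^2}{|g|^2}\le|\chi|^2-\frac{\Delta^2}{C^2}.
$$

The bound $|\chi|\le\rho$ is preserved, and Step 4 occurs at most $\rho^2C^2/\Delta^2$ times.

Consider the last iteration. The tuple $\bar\xi$ has the form $(Kq,q)$. By (3.3), $u+\bar\xi=w(\bar z)$, where $\bar z$ consists of the first $k$ entries of $\bar p$. The stopping test and (3.7) give

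$$
\|\Phi_N(\bar z)\|^2=\|E\bar\xi\|^2\le-Q_\nu(\bar\xi)\le\varepsilon_1^2+C\alpha^{j_0}.
$$

The output is within $C\alpha^{j_0}$ of $\bar z$. Since $\Phi_N$ is uniformly Lipschitz, its residual is at most $\varepsilon$ for a sufficiently large $j_0$, chosen independently of $H$ and $N$. □

*Remark 3.6.* The proof borrows several ideas. The two inequalities (3.2) and (3.4), coupled by $\mu\ge\nu$, resemble the conditions for gain-scheduled control in [11]. The index argument in Lemma 3.1 is the dualization lemma of robust control; see [12]. Following an implicit step by a separating projection is the idea of Solodov and Svaiter [13]. Hiding a solution in a random direction is a standard device in oracle complexity. The contribution here is formula (3.1) and the exact agreement of the two bounds for nonlinear mappings and arbitrary adaptive methods.

## 4. Some Applications

### 4.1. Application to the general system of variational inclusions

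Fix $t_1,t_2>0$ and put

$$
T_1=I-\zeta_2A_2,\quad T_2=J^{B_2}_{\zeta_2},\quad T_3=I-\zeta_1A_1,\quad T_4=J^{B_1}_{\zeta_1},\quad T=T_3T_2T_1.
$$

By Lemma 2.1 (i),

$$
T_i=(1-\theta_i)I+\theta_iN_i,\qquad(\theta_1,\theta_2,\theta_3,\theta_4)=(t_2,\tfrac12,t_1,\tfrac12),
$$

where the $N_i$ range over all nonexpansive mappings. Evaluating $N_i$ is equivalent to evaluating the corresponding forward mapping or resolvent.

**Lemma 4.1.** *For all $x,x'\in H$, we have $\langle Tx-Tx',x-x'\rangle\le(1+\eta)\|x-x'\|^2$.*

*Proof.* Put $a=x-x'$ and $b=T_2T_1x-T_2T_1x'$. We may assume that $b\ne0$. Write $\langle a,b\rangle=(1-s)\|a\|\|b\|$, with $s\in[0,2]$. Since $T_2$ is firmly nonexpansive,

$$
\|b\|^2\le\langle T_1x-T_1x',b\rangle\le(1-t_2)\langle a,b\rangle+t_2\|a\|\|b\|=f_2(s)\|a\|\|b\|.
$$

Likewise,

$$
\langle Tx-Tx',a\rangle\le f_1(s)\|a\|\|b\|\le\max\{0,f_1(s)f_2(s)\}\|a\|^2.\qquad\square
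$$

**Theorem 4.2.** *Let $x_0$ and $R>0$ be given, and suppose that (1.1) has a solution with $\|x_0-x^*\|\le R$. Consider finding $(x,y,v)$ such that*

$$
v\in\zeta_1(A_1y+B_1x)+x-y,\qquad0\in\zeta_2(A_2x+B_2y)+y-x,\qquad\|v\|\le\varepsilon R.\tag{4.1}
$$

*Every $\varepsilon>2\eta$ is attainable, and every $0\le\varepsilon<2\eta$ is exponentially hard. Any triple satisfying (4.1) also satisfies $\|x-Gx\|\le\varepsilon R$.*

*Proof.* Put $Dw=p_1$ and consider the four equations

$$
p_{i+1}=(1-\theta_i)p_i+\theta_iq_i,\qquad i=1,\dots,4,\quad p_5:=p_1.\tag{4.2}
$$

Use the equation for $p_4$ as $E$ and the others as $F$. With the mappings listed in the order $4,1,2,3$, condition (S1) holds. Condition (S2) holds because $p_1=0$ and $Q\ge0$ successively force all entries to vanish. The free variable is $z=p_4$, and $\Phi_N(z)=z-TT_4z$.

The two inclusions in (4.1) hold exactly when

$$
x=T_4z,\qquad y=T_2T_1x,\qquad v=\Phi_N(z)
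$$

for some $z$. This $z$ is recovered with one evaluation as $z=v+T_3y$. Moreover, $\|x-Gx\|=\|T_4z-T_4Tx\|\le\|v\|$.

To normalize the problem, let $(\hat p,\hat q)\in U_H$ be determined by $\hat p=(x_0,T_1x_0,T_2T_1x_0,Tx_0)$. Replace $N_i$ by

$$
p\mapsto\big(N_i(\hat p_i+Rp)-\hat q_i\big)/R.
$$

This divides residuals by $R$. Since the $T_i$ have Lipschitz constants depending only on $t_1,t_2$, the new instance is $M$-admissible with $M=M(t_1,t_2)$. By Theorem 3.5 (i) and Lemma 3.4, it remains to prove that $\varkappa\le2\eta$ and to find a decoy whose residual is always at least $2\eta$.

**Upper bound.** Take the decoy $N^0$ of Lemma 3.3. Write $h=Q(p^*,q^*)$, with $(p^*,q^*)\in U_X$, $\dim X<\infty$ and $\|p_1^*\|\le1$. In $H_0\oplus X$, inequality (3.5) says that $N_i^0$ together with the assignment $p_i^*\mapsto q_i^*$ is nonexpansive. Extend these mappings to obtain a GSVI with solution $x^*=p_1^*\perp H_0$.

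Put $\mathcal M=I-T+\zeta_1B_1$, and let $\mathcal M^0$ be the corresponding operator of the decoy on $H_0$. Its graph is contained in that of $\mathcal M$. By Lemma 4.1, both operators become maximal monotone after adding $\eta I$. Hence, for $\gamma>\eta$, the Tikhonov equation

$$
v:=-2\gamma x\in\mathcal M^0x
$$

has a solution $x\in H_0$. Since $0\in\mathcal Mx^*$,

$$
-2\gamma\|x\|^2=\langle v,x-x^*\rangle\ge-\gamma(\|x\|^2+1).
$$

Thus $\|x\|\le1$. As $v$ is a residual of the decoy, $\varkappa\le\|v\|\le2\gamma$. Let $\gamma\downarrow\eta$.

**Lower bound.** Let $s\in[0,2]$ maximize $f_1f_2$. Choose unit vectors $e,e'\in H_0=\mathbf R^2$ with $\langle e,e'\rangle=1-s$. Let $N_1^0=N_3^0$ be an orthogonal reflection exchanging $e$ and $e'$, and let $N_2^0$ be the reflection in $\mathbf Re'$. The resulting $T$ is linear, and

$$
\langle Te,e\rangle=f_1(s)f_2(s)=1+\eta.
$$

The solution of (4.2) with $p=(e,T_1e,T_2T_1e,Te)$ shows that

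$$
(0,0,0,4\eta)\in\mathcal P.\tag{4.3}
$$

By Lemma 4.1, $e$ maximizes the quadratic form of $T$ on the unit circle. Therefore $\frac12(T+T^{\mathsf T})e=(1+\eta)e$. Define the maximal monotone operator

$$
\zeta_1B_1x=\eta x+\tfrac12(T-T^{\mathsf T})x+2\eta e,
$$

and put $N_4^0=2J^{B_1}_{\zeta_1}-I$. For $p=x+\zeta_1B_1x$,

$$
\|N_4^0p\|^2-\|p\|^2=-4\langle\zeta_1B_1x,x\rangle=4\eta-4\eta\|x+e\|^2\le4\eta.
$$

Thus $N^0$ is a decoy for (4.3). Finally, $\langle x-Tx+\zeta_1B_1x,e\rangle=2\eta$ for every $x\in H_0$, so every residual has norm at least $2\eta$. □

### 4.2. Application to the GSVI with the VI and CFPP constraints

In the Hilbert space setting of [1], with $C=H$, the two constraints are the fixed point sets of the nonexpansive mappings

$$
V_1=J^B_\lambda(I-\lambda A),\qquad V_2=(2I-S)^{-1}.
$$

Here $A$ is $\sigma$-inverse-strongly monotone, $B$ is maximal monotone, $0<\lambda<2\sigma$, and $S$ is the limit of the pseudocontractions. We allow arbitrary nonexpansive $V_1,V_2:H\to H$ and assume that they can be evaluated.

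Let $\mathcal P$ be the set associated with (4.2). Define $\gamma_0(h)=0$ and

$$
\gamma_i(h)=|1-\theta_i|\gamma_{i-1}(h)+\theta_i\sqrt{\gamma_{i-1}(h)^2+h_i},\qquad\varkappa_c=\max_{h\in\mathcal P}\gamma_4(h).
$$

Put $L_i=\max\{1,2t_i-1\}$ and $L=L_1L_2$, so that $G$ is $L$-Lipschitz.

**Theorem 4.3.** *Let $x_0$ and $R>0$ be given, and suppose that $G,V_1,V_2$ have a common fixed point within distance $R$ of $x_0$. Consider finding $x$ with*

$$
\|x-Gx\|\le\varepsilon R,\qquad\|x-V_jx\|\le\tau R\quad(j=1,2).
$$

(i) *If $\varepsilon>\varkappa_c$, this is attainable for every $\tau>0$.*

(ii) *If $0\le\varepsilon<\varkappa_c$, this is exponentially hard for all sufficiently small $\tau>0$, even when $V_1$ is a known orthogonal projection and $V_2=I$.*

(iii) $\sqrt\eta\le\varkappa_c\le L\sqrt{2\eta}$.

*Proof.* In (4.2), now use the equation for $p_1$ as $E$. This gives a scheme with the same set $\mathcal P$ and with $\Phi_N(x)=x-Gx$.

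(i) Append the mappings $V_1,V_2$, each with input $p_1$, and the residual entries $(\varepsilon/\tau)(x-V_jx)$. The first set in (3.1) becomes $\mathcal P\times\{(0,0)\}$. By (3.5), the decoy of Lemma 3.3 for this scheme satisfies $V_10=V_20=0$ and $\|G0\|\le\gamma_4(h)$. Evaluating its residual at $0$ gives $\varkappa\le\varkappa_c$. Normalize as in Theorem 4.2, taking the four new entries of $(\hat p,\hat q)$ equal to $x_0$, and apply Theorem 3.5 (i).

(ii) Let $h$ attain $\varkappa_c$. We construct a decoy on $H_0=\mathbf R$. Starting from $a_0=0$, put

$$
N_i^0p=\pm\frac{a_{i-1}p+h_i}{\sqrt{a_{i-1}^2+h_i}},\qquad a_i=(1-\theta_i)a_{i-1}+\theta_iN_i^0a_{i-1}.
$$

Take the sign of $(1-\theta_i)a_{i-1}$, with either choice if it is zero, and put $N_i^0=0$ if the denominator vanishes. These mappings are nonexpansive and satisfy (3.5) by the Cauchy–Schwarz inequality. Also $|a_i|=\gamma_i(h)$, so $|\Phi_{N^0}(0)|=\varkappa_c$.

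Apply Lemma 3.4, and set $V_1=P_1$ and $V_2=I$. The hidden solution lies in $H_1$, so it satisfies both constraints. On the event (3.6), an output with $\|x-V_1x\|=|P_0x|\le\tau$ satisfies

$$
\|x-Gx\|\ge\vartheta\varkappa_c-(1+L)\tau.
$$

This exceeds $\varepsilon$ when $\vartheta$ is close to $1$ and $\tau$ is small.

(iii) The vector (4.3) gives $\gamma_4=\sqrt\eta$. For the upper bound, take $h=Q(p,q)\in\mathcal P$. By (S2) and homogeneity, we may assume that $\|p_1\|=1$. Then $r:=\|p_3\|>0$, since $p_3=0$ would force $p_1=0$. Write $\langle p_1,p_3\rangle=r(1-s)$, $f_i=f_i(s)$ and $k_i=\theta_ih_i$. From (4.2),

$$
\begin{aligned}
k_2&=2\langle p_2,p_3\rangle-2r^2\le2r\big(f_2-r-t_2(1-\|q_1\|)\big),\\
k_4&=2\langle p_4,p_1\rangle-2\le2\big(rf_1-1-t_1(r-\|q_3\|)\big).
\end{aligned}
$$

Since $k_1\le2t_2(1-\|q_1\|)$ and $k_3\le2rt_1(r-\|q_3\|)$, it follows that

$$
k_1+k_2/r\le2(f_2-r),\qquad k_4+k_3/r\le2(rf_1-1).
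$$

In particular, $r\le f_2\le L_2$ and $f_1\ge1/r$. Multiplying the first inequality by $f_1$ and adding the second gives

$$
k_4+\frac{k_3+k_1}{L_2}+\frac{k_2}{L_2^2}\le2(f_1f_2-1)\le2\eta.\tag{4.4}
$$

Put $\ell_i=|1-\theta_i|+\theta_i$, so that $(\ell_1,\dots,\ell_4)=(L_2,1,L_1,1)$. The Cauchy–Schwarz inequality gives $\gamma_i^2\le\ell_i^2\gamma_{i-1}^2+\ell_ik_i$. By (4.4),

$$
\gamma_4^2\le k_4+L_1k_3+L_1^2k_2+L_1^2L_2k_1\le2L^2\eta.\qquad\square
$$

The constraints in (ii) belong to the class of [1]: take $A=0$, let $B$ be the normal cone operator of $H_1$, and let every pseudocontraction be the identity. Thus, whenever $0<\eta<1/4$, one known linear constraint strictly raises the accuracy limit for $\|x-Gx\|$, although a solution is promised to satisfy it.

### 4.3. Application to Lipschitzian fixed point problems

**Corollary 4.4.** *Fix $\ell>1$. Let $S:H\to H$ be $\ell$-Lipschitz, with a fixed point within a known distance $R$ of $x_0$. The accuracy $\|x-Sx\|\le\varepsilon R$ is attainable for $\varepsilon>\ell-1/\ell$ and exponentially hard for $0\le\varepsilon<\ell-1/\ell$.*

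*Proof.* Normalize $x_0=0$ and $R=1$. Take $m=k=1$, $N_1=S/\ell$, $Dw=p_1$ and $Ew=p_1-\ell q_1$. Then $\mathcal P=[0,1-\ell^{-2}]$ and $\mathcal P'=[0,\ell^2-1]$. Hence $\varkappa=\ell-1/\ell$, and Theorem 3.5 applies. □

## References

[1] L.-C. Ceng, E. Naraghirad, C.-F. Wen, and J.-C. Yao. Parallel composite-type extragradient implicit method for a system of variational inclusions with the common fixed-point constraint of pseudocontractive mappings. *Fixed Point Methods and Optimization*, 1:125-144, 2024.

[2] L.-C. Ceng, C.-Y. Wang, and J.-C. Yao. Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. *Mathematical Methods of Operations Research*, 67:375-390, 2008.

[3] S. Bartz, M. N. Dao, and H. M. Phan. Conical averagedness and convergence analysis of fixed point algorithms. *Journal of Global Optimization*, 82:351-373, 2022.

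[4] P. Giselsson and W. M. Moursi. On compositions of special cases of Lipschitz continuous operators. arXiv:1912.13165.

[5] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379-416, 1989.

[6] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884v2.

[7] K. Goebel. On the minimal displacement of points under Lipschitzian mappings. *Pacific Journal of Mathematics*, 45:151-163, 1973.

[8] J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. Preprint, 2025.

[9] J. Diakonikolas, C. Guzmán, and D. Martínez-Rubio. Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196.

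[10] A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 3:301-319, 1993.

[11] A. Packard. Gain scheduling via linear fractional transformations. *Systems & Control Letters*, 22:79-92, 1994.

[12] C. W. Scherer. LPV control and full block multipliers. *Automatica*, 37:361-375, 2001.

[13] M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 6:59-70, 1999.

[14] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition. Springer, 2017.

[15] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77-108, 1934.

[16] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1-58. Cambridge University Press, 1997.

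[17] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171-176, 1958.
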